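\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\expect}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\SET}{\mathrm{SET}}
\newcommand{\tA}{\mathtt A}
\newcommand{\tB}{\mathtt B}
\newcommand{\tC}{\mathtt C}
\newcommand{\tK}{\mathtt K}
\newcommand{\tL}{\mathtt L}

\begin{document}
\title[Nearly Linear Fluctuations in Optimal Sequence Alignment]
{Nearly Linear Fluctuations of a Second Functional in Optimal Sequence
Alignment: An Example without the Curvature Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60K35; Secondary 60F10, 92D20}
\keywords{Sequence alignment, dependent percolation, renormalization, large deviations}

\begin{abstract}
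Take two independent sequences of $n$ i.i.d.\ letters, align them optimally for a
symmetric scoring function $S$, and score the result with a second one, $T$.
Hauser, Matzinger and Popescu bounded the deviation of the second score by
$O(n^{3/4}(\ln n)^{1/4})$, under a uniqueness and curvature condition that holds for
almost every $(S,T)$. We show that without this condition no exponent below $1$ is
valid, even if ties are broken in favour of $T$. For one explicit pair on five letters
and each $\epsilon>0$, there is a letter distribution for which the largest $T$-score
of an $S$-optimal alignment has variance at least $n^{2-\epsilon}$ for large $n$.
Almost surely, this score differs from every linear function of $n$ by more than
$n^{1-\epsilon}$ infinitely often. For the same letter distribution and $S,T$ drawn
from the unit sphere, a deviation of at least $10^{-4}n$ has probability between
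$n^{-1-\epsilon}$ and $n^{-1/2+o(1)}$, taken jointly over scoring functions and
sequences. The main tool is a renormalization scheme for dependent percolation in which
obstacles may be almost as frequent, on a logarithmic scale, as the openings through them.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

This paper concerns the stability of optimal alignments of long random sequences.
The optimal score itself is very stable. One letter changes it by a bounded amount, so
it is concentrated on the scale $\sqrt n$. Other statistics of an optimal alignment,
such as its number of gaps, have no such protection, because one letter may change the
whole alignment. These statistics have been proposed as a basis for tests of
homology \cite{HM}, and so one wants to know how much they can fluctuate for
unrelated sequences.

Hauser, Matzinger and Popescu \cite{HMP} proved an upper bound with exponent $3/4$
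under a geometric condition, and they asked for lower bounds. We study two possible
strengthenings of their result. Can the condition be dropped once a rule for breaking
ties has been fixed? When the scoring functions are random, does the bound hold in every
moment? The answer to both questions is negative, and it remains so if $3/4$ is
replaced by any exponent below $1$. We first fix the notation, which follows \cite{HMP}.

\subsection{Alignments with Gaps}

Let $\mathcal A$ be a finite alphabet and $\mathcal A^*=\mathcal A\cup\{G\}$, where $G$
stands for a gap. We represent an \emph{alignment} of two words $u,v$ by a lattice path
from $(0,0)$ to $(|u|,|v|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. A diagonal step
ending at $(i,j)$ makes $u_i,v_j$ an \emph{aligned pair}. The other steps align a letter
with a gap. Paths between other lattice points represent alignments of subwords. Note
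that two paths which intersect as curves have a lattice point in common.

\subsection{Scoring Functions and Optimal Alignments}

All scoring functions $R:\mathcal A^*\times\mathcal A^*\to\mathbb R$ in this paper are
symmetric and satisfy $R(G,G)=0$. We write $|R|_2$ for the Frobenius norm. The score
$R_\pi$ of an alignment $\pi$ is the sum of the values of $R$ over its steps, and $\pi$
is \emph{optimal} for $R$ if it maximizes this sum.

\subsection{Random Sequences}

Let $X_1,X_2,\dots,Y_1,Y_2,\dots$ be i.i.d.\ letters. For an interval $I$, write $X_I$
and $Y_I$ for the corresponding subwords. Let $L_{n,R}$ be the optimal score of
$X_{[1,n]}$ and $Y_{[1,n]}$, and let $\nu^*_{n,R}$ be the set of their optimal alignments.
Then $L_{n,R}/n$ converges almost surely to a constant $\lambda_R$ \cite{CS}.
Moreover, there is a constant $C_0$ such that
\begin{equation}\label{e:conc}
\prob\left[\left|\frac{L_{n,R}}n-\lambda_R\right|>C_0\sqrt{\frac{\ln n}{n}}\right]\le\frac1n
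\qquad(n\ge2,\ |R|_2\le2).
\end{equation}
This combines the Azuma--Hoeffding inequality with the bound
$O(\sqrt{\ln n/n})$ on $|\lambda_R-\expect L_{n,R}/n|$ in \cite[Lemma 2.2]{HMP}. For longest
common subsequences that bound is due to Alexander \cite{Al}.

\subsection{The Problem Setting of this Paper}

For two scoring functions $S$ and $T$, the convex hull of the points
$(S_\pi/n,T_\pi/n)$ converges to a compact convex set $\SET_{S,T}$, whose support
function is $(a,b)\mapsto\lambda_{aS+bT}$. The \emph{curvature condition} of \cite{HMP}
asks that the first coordinate have a unique maximizer $(x_0,y_0)$ on this set, and that
the boundary have positive curvature there. Under this condition, it follows from
\cite{HMP} that
\begin{equation}\label{e:HMP}
\Delta_n:=\max_{\pi\in\nu^*_{n,S}}\left|\frac{T_\pi}{n}-y_0\right|
=O\left(\Bigl(\frac{\ln n}{n}\Bigr)^{1/4}\right)\quad\text{a.s.}
\end{equation}
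It is also shown there that the condition holds for almost every pair $(S,T)$.
For almost every fixed pair, the probability that $\Delta_n$ exceeds a given positive
constant is exponentially small \cite{HM}. Lower bounds on fluctuations have mainly
been studied for the optimal score itself, on the scale $\sqrt n$; see \cite{GHL} and
its references.

If the maximizer is not unique, the $T$-scores of optimal alignments may spread over an
interval of linear length, and one has to break ties. The natural quantity, which also
appears in \cite{HMP}, is
\[
M_n:=\max_{\pi\in\nu^*_{n,S}}T_\pi .
\]
It is the $T$-score of every optimal alignment for $S+vT$ when $v>0$ is small enough,
depending on $n$. One might expect $M_n$ to be concentrated, like the value of an ordinary
alignment problem. We show that it can be almost as far from concentrated as its range
allows.

\subsection{Statement of the Main Results}

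Take the alphabet $\{\tA,\tB,\tC,\tK,\tL\}$, and think of $\tL$ as a lock and $\tK$ as
its key. Define $S^\circ$ by
\[
S^\circ(\tA,\tC)=S^\circ(\tK,\tL)=1,\qquad S^\circ(\tA,\tB)=0,
\]
with $S^\circ=-1$ on all other unordered pairs of letters, and with gaps scoring $0$. Let
$T^\circ$ be $1$ on every pair of letters and $0$ on gaps. From now on $M_n$ refers to
$(S^\circ,T^\circ)$. Thus $2(n-M_n)$ is the least number of gaps in an optimal alignment.

For $\epsilon\in(0,1/2]$ put $\eta=\epsilon/7$. We consider letter probabilities that
satisfy, for a small number $t>0$,
\begin{equation}\label{e:law}
t^{\eta}\le p_\tC\le2t^{\eta},\qquad \frac t2\le p_\tK\le t,\qquad
2t^{1+\eta}\le p_\tL\le4t^{1+\eta},\qquad p_\tA,p_\tB\le\frac12 .
\end{equation}
The distribution does not depend on $n$.

\begin{theorem}\label{t:1}
For every $\epsilon\in(0,1/2]$ there is $t_0>0$ such that the following hold whenever
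\eqref{e:law} is satisfied with $t<t_0$.
\begin{enumerate}
\item Almost surely, for every $y\in\mathbb R$,
\[
\limsup_{n\to\infty}\frac{|M_n-yn|}{n^{1-\epsilon}}=\infty .
\]
\item For all large $n$,
\[
\inf_{z\in\mathbb R}\prob\left[|M_n-z|\ge\frac{n}{2000}\right]\ge n^{-\epsilon}
\qquad\text{and}\qquad\Var M_n\ge n^{2-\epsilon}.
\]
\end{enumerate}
\end{theorem}

Since $0\le M_n\le n$, the exponents $1$ and $2$ cannot be exceeded. There is no conflict
with \eqref{e:HMP}, because the maximizer on $\SET_{S^\circ,T^\circ}$ is not unique.
Although the pair is exceptional, it affects randomly chosen scoring functions.
For these, ties play no role. The free entries of $S$ are almost surely rationally
independent, so all optimal alignments have the same $T$-score.

\begin{theorem}\label{t:2}
Let $S$ and $T$ be uniform on the Frobenius unit sphere, independent of each other and
of the sequences. Let $\prob$ be the joint law of the scoring functions and the sequences.
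\begin{enumerate}
\item For the letter distributions of Theorem \ref{t:1} and all large $n$,
\[
\prob\bigl[\Delta_n\ge10^{-4}\bigr]\ge n^{-1-\epsilon}.
\]
\item For every finite alphabet and letter distribution there is a constant $C$ such that
\[
\prob[\Delta_n\ge s]\le \frac{C}{s^{2}}\sqrt{\frac{\ln n}{n}}\qquad(0<s\le1,\ n\ge2).
\]
\end{enumerate}
\end{theorem}

By part (1), the $L^p$ norm of $T_\pi-ny_0$ is at least $10^{-4}n^{1-(1+\epsilon)/p}$.
This exponent is larger than $3/4$ when $p>4(1+\epsilon)$, and it tends to $1$ as
$p\to\infty$. Part (2) is an averaged form of the convexity argument of \cite{HMP}. We
include it to show that the true decay is polynomial. The phenomenon also occurs with
equally likely letters.

\begin{corollary}\label{c:1}
Let $\epsilon\in(0,1/2]$, and let the letters be uniform on an alphabet that is large
enough in terms of $\epsilon$. Then the conclusions of Theorem \ref{t:1} hold for some
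pair of scoring functions. For random $S,T$ as in Theorem \ref{t:2}, there are constants
$c,C>0$, depending on the alphabet, such that $\prob[\Delta_n\ge c]\ge n^{-C}$ for large $n$.
\end{corollary}

Our lower bounds for random scoring functions concern the joint law. They do not
determine the rate in \eqref{e:HMP} for almost every fixed pair. We also do not decide
whether $M_n/n$ converges.

The mechanism is as follows. A run of $\ell$ locks occurs in $X$ about once in
$p_\tL^{-\ell}$ letters. It can be aligned without loss only where $Y$ has $\ell$ keys
with no $\tC$ between them, which happens about once in $(p_\tC/p_\tK)^{\ell}$ letters.
By \eqref{e:law} these two distances have nearly the same logarithm. Reaching the keys
therefore takes an almost macroscopic detour. The gain in $S^\circ$-score is tiny, but
an optimal alignment must make the detour if it costs nothing.

The difficulty is to prove that it does cost nothing, since the path meets similar
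obstacles on all smaller scales. This is a dependent percolation problem, akin to
Winkler's problem on compatible sequences. That problem was solved by G\'acs \cite{Ga},
who also observed that rare runs produce power laws, and in a general framework by Basu
and Sly \cite{BS}. In both papers openings are far more frequent than obstacles. In
\cite{Ga} an obstacle of probability $p$ has openings of probability at least $p^{0.03}$,
and \cite{BS} works with a tail exponent $m=60000$, which corresponds to $p^{1/m}$. We
need $m$ arbitrarily close to $1$, and Lemma \ref{l:renorm} provides this. Its i.i.d.\
blocks with good margins and random lengths, and the use of many trial positions to
improve an embedding probability, come from \cite{BS}. Types of obstacles with
matching holes come from \cite{Ga}. What allows $m$ to approach $1$ is a choice of scales
in which the number of trial positions is almost the full length of a block.

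\section{Preliminary Results and their Proofs}

Call a path \emph{legal} if each of its aligned pairs is $\{\tA,\tB\}$, $\{\tA,\tC\}$ or
$\{\tK,\tL\}$. A \emph{defect} is a letter $\tC$ or $\tL$ aligned with a gap. A legal path
without defects is \emph{perfect}. Replacing an illegal pair by two gaps raises the
$S^\circ$-score. The score of a legal path is the number of letters $\tC$ and $\tL$ in
the two words, minus the number of defects. Hence the optimal paths for $S^\circ$ are
exactly the legal paths with fewest defects.

Our first aim is to construct perfect paths. Fix an integer $\kappa\ge3$. The following
pairs of words, in either order, are called \emph{elementary}:
\begin{itemize}
\item a letter $\tA$ or $\tB$, and a word over $\{\tA,\tB\}$ of length between $1$ and $\kappa$;
\item $(\tC,\tA)$, $(\tK,\tA)$ and $(\tL,\tK)$.
\end{itemize}
Each has a perfect alignment. For a pair of the first kind, we choose one that has an
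aligned pair whenever the longer word contains both letters. Write $u\sim v$ if $u$ and
$v$ can be cut into the same number of consecutive pieces, possibly zero, that form
elementary pairs. This relation is symmetric and is preserved by concatenation. If
$u\sim v$, then $u$ and $v$ have a perfect alignment, and $|u|\le\kappa|v|$.

Put $m=1+\eta/2$, so that $1<m\le1.05$, and fix an integer $d$ with
\begin{equation}\label{e:d}
m(d-3)>d+10 .
\end{equation}
With each power of two $q$ we associate the numbers
\[
W=q^d,\qquad U=q^7W,\qquad N=q^{10}W,\qquad\delta=q^3/W .
\]

A \emph{system of order $q$ and slope $\sigma$} is a countable set of \emph{blocks} with a
probability measure $\mu$ and the following structure. Each block spells a nonempty word,
and $\sim$ is applied to strings of blocks through the words that they spell. Each block is
\emph{good} or \emph{bad}, and the bad blocks are partitioned into \emph{types}. Each type
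$\tau$ has a set of blocks called its \emph{holes}, of measure $h(\tau)>0$. We require:
\begin{enumerate}
\item[(A)] a string of $r$ good blocks and a string of $r'$ good blocks are related by
$\sim$ whenever $r\le\sigma r'$ and $r'\le\sigma r$;
\item[(B)] every block of type $\tau$ is related by $\sim$ to every hole of $\tau$;
\item[(C)] the weights $w(\tau):=\mu(\tau)^{1-1/q}\,h(\tau)^{-m}$ satisfy
$\sum_\tau w(\tau)\le N^{-3}$.
\end{enumerate}
In particular, a block is bad with probability at most $N^{-3}$.

\begin{lemma}\label{l:renorm}
Let $q$ be large enough in terms of $\kappa$ and $\eta$, and let $5/2\le\sigma\le\kappa$
with $q\sigma\in\mathbb Z$. Every system of order $q$ and slope $\sigma$ gives rise to a
system of order $2q$ and slope $\sigma'=\sigma-1/q$, with measure $\mu'$ say. Its blocks,
called superblocks, are labelled strings of at least $N$ of the old blocks. Moreover:
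\begin{enumerate}
\item[(i)] an i.i.d.\ sequence with law $\mu$, conditioned on its first $U$ blocks being
good, can be cut with the help of independent randomness into an i.i.d.\ sequence with
law $\mu'$;
\item[(ii)] some good superblock consists of exactly $N$ good blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants depend only on $\kappa$ and $\eta$.

\emph{Step 1: superblocks.}
Take a sequence as in (i), and an independent label that equals $j\ge0$ with probability
$2^{-j-1}$. Let $R$ be the least integer $\ge N+jU$ such that all blocks with indices in
$(R-U,R+U]$ are good. The first superblock consists of the label and the first $R$ blocks.
It takes a possible value $(j;\beta_1\dots\beta_R)$ exactly when the label is $j$, the
sequence begins with $\beta_1\dots\beta_R$, and the next $U$ blocks are good. Hence
\begin{equation}\label{e:mu}
\mu'(j;\beta_1\dots\beta_R)=2^{-j-1}\prod_{i=1}^R\mu(\beta_i),
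\end{equation}
and the remaining sequence is independent of this superblock and has the law that we
started with. Iteration proves (i).

Every superblock begins and ends with $U$ good blocks. Conversely, every string of
exactly $N+jU$ blocks with this property is a superblock with label $j$. A bad block
excludes at most $2U$ candidates for $R$. So a superblock with $k$ bad blocks has
\begin{equation}\label{e:len}
N\le R\le N+(j+2k)U .
\end{equation}

Call a type \emph{light} if $h(\tau)\ge\delta$ and $\mu(\tau)\ge e^{-q^2}$. There are at
most $e^{q^2}$ light types. We declare a superblock good if
\begin{enumerate}
\item[(G1)] its label is at most $q$, and it has either no bad block or a single one, of
light type;
\item[(G2)] every run of $W$ consecutive good blocks in it contains a hole of each light type.
\end{enumerate}
The \emph{profile} of a superblock is its label, together with the positions and types of
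its bad blocks. The profile determines $R$. Given the profile, the good blocks are
independent by \eqref{e:mu}, and each is a hole of a given light type with probability at
least $\delta-N^{-3}\ge\delta/2$. Given a profile that satisfies (G1), condition (G2)
therefore fails with probability at most
\begin{equation}\label{e:G2}
2Ne^{q^2}(1-\delta/2)^W\le 2Ne^{q^2-q^3/2}\le e^{-q^2}.
\end{equation}
This proves (ii).

\emph{Step 2: property (A).}
Take strings of $r$ and $r'$ good superblocks, where $(r,r')$ lies in the cone spanned by
the integer vectors $(q,q\sigma')$ and $(q\sigma',q)$. By splitting off copies of these
vectors and concatenating, we may assume $1\le r,r'\le2\kappa q$. Let the strings
consist of $R_1$ and $R_2$ blocks. By \eqref{e:len} and (G1),
\[
\rho:=R_2/R_1=(r'/r)(1+O(q^{-2}))\in[1/\kappa,\kappa].
\]
Let $i$ and $i'$ range over the positions of the bad blocks in the first and second string.
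There are at most $4\kappa^2q^2$ pairs $(i,i')$. We can thus choose $s\in[0,q^5W]$ such that
\begin{equation}\label{e:shift}
|i'-\rho i-s|\ge q^2W\qquad\text{for all }i,i'.
\end{equation}
Mark the points $(i,\rho i+s)$ and $((i'-s)/\rho,i')$, which lie on one line of slope $\rho$.
By \eqref{e:shift} and the good margins of superblocks, the abscissae of any two marks
differ by at least $q^2W/\kappa$. The marks lie in $[0,R_1]\times[0,R_2]$, at distance at
least $U/(2\kappa)$ from its boundary.

Consider the mark of a bad position $i$. By \eqref{e:shift}, the blocks of the second string
within distance $2W$ of $\rho i+s$ are good. Some $W$ consecutive ones lie in a single
superblock, so by (G2) one of them is a hole for the type of block $i$. Match block $i$ with
this hole. Treat the positions $i'$ in the same way. No mark moves by more than $2W$, so the
matches occur in the same order in both strings. Matched blocks are related by (B).

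Only good blocks remain between consecutive matches, and before the first and after the
last match. In each such stretch their numbers in the two strings are $D+O(E)$ and
$\rho D+O(E)$. Here $E=W$ and $D\ge q^2W/\kappa$ between two matches, while $E=q^5W$ and
$D\ge U/(2\kappa)$ at the ends. The ratio of the two numbers is thus
$(r'/r)(1+O(q^{-2}))$, which lies in $[1/\sigma,\sigma]$. The old property (A) applies to
every stretch, and concatenation gives the new one.

\emph{Step 3: types, holes and property (B).}
Two bad superblocks have the same type if they have the same profile. Fix such a type
$\tau'$, with label $j$ and length $R$. Let its bad blocks have types
$\tau_1,\dots,\tau_k$, and let $g_0,\dots,g_k\ge0$ be the lengths of the good runs around
them. Call an integer vector $(g_0',\dots,g_k')$ a \emph{fit} if
\[
g_i/2\le g_i'\le2g_i\quad\text{for all }i,\qquad g_0',g_k'\ge U .
\]
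The \emph{lengths} $k+\sum g_i'$ of the fits fill an integer interval $[R_-,R_+]$, where
\[
R_-\le\min\{R,\ R/2+k+U+1\},\qquad R_+\ge R+2U .
\]
Let $j'\ge0$ be the least integer for which $R':=N+j'U\ge R_-+U/2$. Then
$R'\le\max\{N,R_-+3U/2\}$. Together with \eqref{e:len} and $N=q^3U$, this gives
\begin{equation}\label{e:fit}
R_-+U/2\le R'\le R_+-U/2,\qquad j'\le j/2+2k .
\end{equation}
The holes of $\tau'$ are the superblocks with label $j'$ that consist of good runs of lengths
$g_0',\dots,g_k'$, separated by holes of $\tau_1,\dots,\tau_k$, for some fit of length
$R'$. All these strings are superblocks by Step 1. The new property (B) follows from the old
(A) and (B), since $\sigma\ge2$. A single fit already gives, by \eqref{e:mu},
\begin{equation}\label{e:h}
h(\tau')\ge2^{-j'-1}(1-N^{-3})^{R'}\prod_{i=1}^kh(\tau_i)
\ge2^{-2-3j/4-3k}\prod_{i=1}^kh(\tau_i).
\end{equation}
Here we used $(1-N^{-3})^{R'}\ge2^{-1-j'/2}$ and \eqref{e:fit}.

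Suppose now that $k=1$ and $h(\tau_1)<\delta$. Both $g_0'$ and $g_1'$ range over intervals
of length at least $U$. By \eqref{e:fit} there are at least $U/2$ fits of length $R'$, and
they put the hole at different positions. Select $1/(2\delta)\le U/2$ of these positions.
Ask for a hole of $\tau_1$ at one of them, for good blocks that are not holes of $\tau_1$ at
the other selected positions, and for good blocks elsewhere. These events are disjoint, and
$(1-\delta-N^{-3})^{1/(2\delta)}\ge1/4$. In this case, therefore,
\begin{equation}\label{e:gain}
\text{the lower bound \eqref{e:h} improves by the factor }1/(8\delta).
\end{equation}

\emph{Step 4: property (C).}
We have $\mu'(\tau')\le2^{-j}\prod\mu(\tau_i)$. By \eqref{e:h} and $m\le1.05$, the new
weight satisfies
\[
w(\tau')=\mu'(\tau')^{1-1/(2q)}h(\tau')^{-m}
\le5\cdot2^{-j/8}\prod_{i=1}^k\Bigl(16\,w(\tau_i)\,\mu(\tau_i)^{1/(2q)}\Bigr).
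\]
For given $j$ and $k$, the number of choices for the bad positions is at most
\[
\binom{N+(j+2k)U}{k}\le N^k\Bigl(1+\frac1N\Bigr)^{N+(j+2k)U}\le3\cdot2^{j/16}(2N)^k .
\]
By the old (C), the types with given $j$ and $k$ have total weight at most
$15\cdot2^{-j/16}(32N^{-2})^k$. We now sum over five classes, which cover all types.
\begin{itemize}
\item Those with $k\ge2$ contribute $O(N^{-4})$.
\item Those with $j>q$ contribute $O(2^{-q/16})$.
\item Those with $k=1$ and $\mu(\tau_1)<e^{-q^2}$ contribute $O(e^{-q/2})$, because of the
factor $\mu(\tau_1)^{1/(2q)}$.
\item Those with $k=1$ and $h(\tau_1)<\delta$ contribute $O(\delta^mN^{-2})$, by \eqref{e:gain}.
\item Those whose profile satisfies (G1) contribute $O(e^{-q^2/2})$, since \eqref{e:G2}
improves the bound on $\mu'(\tau')$ by the factor $e^{-q^2}$.
\end{itemize}
By \eqref{e:d}, $N\delta^m=q^{d+10-m(d-3)}\to0$ as $q\to\infty$. The total is thus
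$o(N^{-3})$. For large $q$ it is less than $(2^{d+10}N)^{-3}$, which is (C) at order $2q$.
\end{proof}

\begin{lemma}\label{l:ray}
There is $q_0=q_0(\kappa,\eta)$ such that the following holds if $t$ in \eqref{e:law} is
small enough in terms of $\kappa$ and $\eta$. For each $b\ge q_0$, with probability at least
$0.999$, there are $a'\ge(\kappa-1)b$ and $b'\le b$ with $X_{[1,a']}\sim Y_{[1,b']}$.
\end{lemma}

\begin{proof}
Let $q_0$ be a large power of two, with $(1+\eta)(1-1/q_0)>m$ in particular. At level $0$
the blocks are the letters, and the good ones are $\tA$ and $\tB$. The types
$\{\tC\},\{\tK\},\{\tL\}$ have the holes $\{\tA\},\{\tA\},\{\tK\}$, respectively.
Properties (A), with slope $\kappa$, and (B) are immediate. As $t\to0$ we have
$p_\tA\to1/2$, so the first two weights tend to $0$. So does the third, which is at most
$(4t^{1+\eta})^{1-1/q_0}(t/2)^{-m}$. Thus (C) holds for small $t$.

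Lemma \ref{l:renorm} now gives at each level $i$ a system of order $q_i=2^iq_0$ and slope
$\sigma_i\ge\kappa-2/q_0$, with parameters $U_i$ and $N_i$. We cut $X$ into blocks of level
$i+1$ if it has been cut into blocks of level $i$ and the first $U_i$ of these are good.
Given that level $i$ is reached, its blocks are i.i.d. The probability that it is reached and
one of its first $N_i^2$ blocks is bad is therefore at most $1/N_i$. The same holds for $Y$.
With probability at least $1-2\sum_i1/N_i\ge0.999$, both sequences thus begin with $N_i^2$
good blocks at every level $i$. Assume that they do.

Let $\Lambda_i$ be the least number of letters in a good block of level $i$. For good blocks
$\beta,\beta'$ of this level, (A) relates $q_i\sigma_i$ copies of $\beta$ to $q_i$ copies of
$\beta'$. Hence $\sigma_i|\beta|\le\kappa|\beta'|$, where $|\cdot|$ counts letters. So every good
block has between $\Lambda_i$ and $\theta\Lambda_i$ letters, where
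$\theta=\kappa/(\kappa-2/q_0)\le2$. We have $\Lambda_0=1$ and $\Lambda_i\to\infty$, and
Lemma \ref{l:renorm}(ii) gives $\Lambda_{i+1}\le2N_i\Lambda_i$.

Take the largest $i$ with $q_0\Lambda_i\le b$, and put
$r'=\lfloor b/(\theta\Lambda_i)\rfloor$ and $r=\lfloor\sigma_ir'\rfloor$. Then
$r'\le r\le2\kappa q_0N_i\le N_i^2$. By (A), the first $r$ blocks of $X$ are related to the
first $r'$ blocks of $Y$. The latter have at most $b$ letters. The former have at least
$r\Lambda_i\ge\kappa b\,(1-O(1/q_0))\ge(\kappa-1)b$ letters.
\end{proof}

The next result gives perfect paths between prescribed endpoints. By symmetry and
stationarity it applies to any rectangle with sides $a$ and $b$.

\begin{lemma}\label{l:rect}
Let $t$ be small enough in terms of $\eta$. For all large $b$ and all $a$ with
$b\le a\le10^5b$, the following holds with probability at least $0.99$. The words
$X_{[1,a]}$ and $Y_{[1,b]}$ have a perfect alignment, and if $a\ge1000b$ they have one with
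at least $0.95b$ aligned pairs.
\end{lemma}

\begin{proof}
Let $\kappa=\lfloor a/b\rfloor+2$. Only finitely many values occur, so one threshold for $t$
serves them all. With probability at least $0.999$, Lemma \ref{l:ray} gives a perfect path
in $[0,a]\times[0,b]$ from $(0,0)$ to the right side. Apply the lemma also to the reversed
words, extended by independent letters, with the roles of the two sequences exchanged. With
the same probability this gives a perfect path in the rectangle from the bottom side to
$(a,b)$. The two paths meet. Switching from the first to the second at a common lattice
point gives a perfect alignment.

This alignment consists of at most $b$ complete elementary pieces and at most two fragments.
Let $Z$ be the number of complete pieces that use at least $40$ letters of $X$. Then
\[
(\kappa-2)b\le a\le\kappa Z+40b+2\kappa ,
\]
so $Z\ge0.958b-2$ when $a\ge1000b$. Each of these $Z$ pieces has an aligned pair, unless its
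part of $X$ begins with $\tA^{40}$ or $\tB^{40}$. The expected number of occurrences of these
two words in $X_{[1,a]}$ is at most $2^{-39}a$. By Markov's inequality, there are at most
$b/1000$ of them with probability at least $0.999$.
\end{proof}

From now on $t$ is fixed and small, and constants may depend on the letter distribution.
The following counting argument, due to Chv\'atal and Sankoff \cite{CS}, shows that the
proportion $0.95$ cannot be reached in a square.

\begin{lemma}\label{l:square}
Almost surely, $M_n\le0.92n$ for all large $n$.
\end{lemma}

\begin{proof}
Two independent letters form a legal pair with probability at most
$2(p_\tA+p_\tK)(p_\tB+p_\tC+p_\tL)\le1/2$. With $k=\lceil0.92n\rceil$ we obtain
$\prob[M_n\ge k]\le\binom nk^22^{-k}\le2^{0.81n-0.92n}$, which is summable.
\end{proof}

We turn to the obstacles. Given a large number $H$, let $\ell=O(\ln H)$ be the least integer
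with $t^{(1-\eta)\ell}\le H^{-1-\eta}$. A \emph{passage} is a string of consecutive letters
of $Y$ that contains $\ell$ keys and no $\tC$. The probability that a passage starts at a
given position is at most $(p_\tK/p_\tC)^\ell$, and by \eqref{e:law},
\begin{equation}\label{e:rare}
p_\tL^\ell\le p_\tK^\ell\le(p_\tK/p_\tC)^\ell\le H^{-1-\eta}.
\end{equation}
So a given stretch of $O(H)$ letters contains a passage, or the word $\tL^\ell$, with
probability $o(1)$ as $H\to\infty$.

We say that there is a \emph{gate} at $(x,z)$ if
\[
X_{(x,x+\ell+2]}=\tA\,\tL^\ell\tA\qquad\text{and}\qquad Y_{(z,z+\ell+2]}=\tC\,\tK^\ell\tC .
\]
This has probability $g=p_\tA^2p_\tC^2(p_\tK p_\tL)^\ell$. We have
$t^{2+\eta}\le p_\tK p_\tL\le t^{2(1-\eta)}$ and $(2+\eta)(1+\eta)/(1-\eta)<2+6\eta$. Hence,
for large $H$,
\begin{equation}\label{e:g}
H^{-2-6\eta}\le g\le H^{-2-2\eta}.
\end{equation}
The diagonal path through a gate is perfect. On the other hand, any perfect path that uses the
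$\ell$ locks of the gate aligns them with the keys of a passage. Indeed, the letters of $Y$
between these keys face gaps, so none of them is $\tC$. If the gate supplies the only
available passage, the path must visit $(x+\ell+1,z+\ell+1)$.

\begin{lemma}\label{l:two}
Let $\gamma=10^{-4}$, and let $E_n$ be the event that $X_{[1,n]}$ and $Y_{[1,n]}$ have a
perfect alignment. There is $c>0$ such that, for large $n$,
\[
\prob[E_n,\ M_n\ge18\gamma n]\ge0.98,\qquad
\prob[E_n,\ M_n\le4\gamma n]\ge c\,n^{-6\eta}.
\]
\end{lemma}

\begin{proof}
Put $b=\lfloor n/1001\rfloor$. Apply Lemma \ref{l:rect} from $(0,0)$ to $(n-b,b)$, and from
there to $(n,n)$. With probability at least $0.98$ we get a perfect path with at least
$1.9b\ge18\gamma n$ aligned pairs. Perfect paths are optimal, so the first bound follows.

For the second, take $H=n$. Let $x,z$ be integers with $n-x$ and $z$ in
$[\gamma n,2\gamma n]$, and consider the following event:
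\begin{itemize}
\item there is a gate at $(x,z)$;
\item perfect paths join $(0,0)$ to $(x,z)$, and $(x+\ell+2,z+\ell+2)$ to $(n,n)$;
\item the two parts of $X_{[1,n]}$ outside the gate do not contain $\tL^\ell$, and the two
parts of $Y_{[1,n]}$ outside the gate contain no passage.
\end{itemize}
The last two conditions are independent of the first. By Lemma \ref{l:rect} and
\eqref{e:rare}, the event has probability at least $g/2$. On it a perfect alignment exists,
so every optimal path is perfect and visits $(x+\ell+1,z+\ell+1)$. Such a path has at most
\[
(z+\ell+1)+(n-x-\ell-1)\le4\gamma n
\]
aligned pairs. The events for different $(x,z)$ are disjoint, and there are at least
$\gamma^2n^2/2$ of them. Now apply \eqref{e:g}.
\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem \ref{t:1}}

\begin{proof}
Every real number is at distance at least $7\gamma n$ from one of the intervals
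$[0,4\gamma n]$ and $[18\gamma n,n]$. Since $6\eta<\epsilon$, part (2) follows from
Lemma \ref{l:two}.

For part (1) we use gates on a sequence of disjoint ranges of indices. The first letters of
the sequences may force defects, so the construction has to work whatever these letters are.

Fix an integer $r\ge1$, and let $H$ be a multiple of $10^4$ that is large in terms of $r$. Put
\[
b=H/10^4,\qquad c_1=p_\tA p_\tC/100,\qquad u=\lfloor c_1/(gH)\rfloor .
\]
By \eqref{e:g}, $H=o(u)$ and $u\le H^{1+6\eta}$. Let $I$ be the set of the $uH$ lattice
points $(x,z)$ with $2u<x\le3u$ and $H<z-x\le2H$. For $Q=(x,z)\in I$ put
\[
n_1=z+\ell+2+b,\qquad n_2=z+\ell+2+10b,\qquad z_0=z-\lceil4H/p_\tC\rceil .
\]
Then $n_2-x\le3H$ and $n_2\le4u$. Let $F_Q$ be the event that
\begin{enumerate}
\item[(a)] there is a gate at $Q$ and at no other point of $I$;
\item[(b)] there are perfect paths to $Q$ from each of $(r,r)$, $(u,r)$ and $(r,u)$;
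\item[(c)] each of $X_{(r,u]}$ and $Y_{(r,u]}$ contains more than $3r$ letters $\tC$;
\item[(d)] $Y_{(z_0,z]}$ contains more than $3H$ letters $\tC$, and neither this word nor
$Y_{(z+\ell+2,n_2]}$ contains a passage;
\item[(e)] there are perfect paths from $(x+\ell+2,z+\ell+2)$ to $(n_1,n_1)$ and to
$(n_2,n_2)$, the second with at least $9.5b$ aligned pairs.
\end{enumerate}
This event depends only on letters with indices in $(r,4u]$.

\emph{Step 1: probability.}
Condition on a gate at $Q$. Conditions (b)--(e) concern other letters. By five applications of
Lemma \ref{l:rect}, the law of large numbers and \eqref{e:rare}, they hold with probability at
least $0.95-o(1)$. Two distinct occurrences of $\tA\tL^\ell\tA$ overlap in at most one letter,
and the same is true of $\tC\tK^\ell\tC$. The conditional expected number of other gates in
$I$ is therefore at most
\[
\frac{uHg}{p_\tA p_\tC}+H(p_\tK^\ell+p_\tL^\ell)\le0.01+o(1),
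\]
where the second term counts the points that share a coordinate with $Q$. Thus
$\prob[F_Q]\ge g/2$. The events $F_Q$ are disjoint, so their union has probability at least
$c_1/3$.

\emph{Step 2: every optimal path uses the gate.}
Assume $F_Q$, and let $D$ be the least number of defects of a legal path from $(0,0)$ to $Q$.
Going to $(r,r)$ by gaps and then using (b) shows that $D\le2r$. Let $n\in\{n_1,n_2\}$ and
$\pi\in\nu^*_{n,S^\circ}$. By (a) and (e), $\pi$ has at most $D$ defects. By (c), it reaches
abscissa $u$ at an ordinate greater than $r$, since otherwise it would have more than $2r$
defects. Likewise it reaches ordinate $u$ at an abscissa greater than $r$.

Let $\pi_0$ be the part of $\pi$ up to its first point $(x,z')$ of abscissa $x$. If $z'\le z$,
then $\pi_0$ passes above $(u,r)$ and ends at or below $Q$. It therefore meets the perfect
path from $(u,r)$ to $Q$. If $z'>z$, the same argument with the coordinates exchanged shows
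that it meets the perfect path from $(r,u)$ to $Q$. In either case an initial part of $\pi_0$
extends to $Q$ without new defects. Hence $\pi_0$ has at least $D$ defects, and the rest of
$\pi$ is perfect.

This remaining part uses at most $3H$ letters of $X$, and thus at most $3H$ letters $\tC$ of
$Y$. By (d) we get $z'>z_0$, and the gate supplies the only available passage. So $\pi$ visits
$Q'=(x+\ell+1,z+\ell+1)$.

\emph{Step 3: conclusion.}
For $n\in\{n_1,n_2\}$, the optimal paths are exactly the concatenations of an optimal path from
$(0,0)$ to $Q'$ with a perfect path from $Q'$ to $(n,n)$. The first part contributes equally
to $M_{n_1}$ and $M_{n_2}$. The second contributes at most $b+1$ to $M_{n_1}$, and by (e) at
least $9.5b+1$ to $M_{n_2}$. Since $n_2-n_1=9b$, every $y\le0.92$ satisfies
\[
(M_{n_2}-yn_2)-(M_{n_1}-yn_1)\ge8.5b-8.28b=0.22b .
\]
Consequently, on $F_Q$,
\[
\max_{n\in\{n_1,n_2\}}\frac{|M_n-yn|}{n^{1-\epsilon}}
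\ge\frac{10^{-5}H}{(4H^{1+6\eta})^{1-7\eta}},
\]
and the right-hand side tends to infinity with $H$.

Now repeat the construction with $H\to\infty$, each time taking the new $r$ to be the previous
$4u$. The resulting events $\bigcup_QF_Q$ are independent, and each has probability at least
$c_1/3$. Almost surely infinitely many of them occur. This proves (1) for all $y\le0.92$ at
once. For $y>0.92$ it follows from Lemma \ref{l:square}.
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}

\begin{proof}
(1) For letters $\alpha,\beta$ put
$\bar S(\alpha,\beta)=S(\alpha,\beta)-S(\alpha,G)-S(G,\beta)$. Up to a term that does not
depend on $\pi$, the score $S_\pi$ is the sum of $\bar S$ over the aligned pairs of $\pi$. Let
$\mathcal U_n$ be the set of $S$ on the unit sphere for which $\bar S<0$ on all illegal pairs
and
\[
\bar S(\tA,\tC)>\frac1{10},\qquad\bar S(\tK,\tL)>\frac1{10},\qquad
0<\bar S(\tA,\tB)<\frac1{10n}.
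\]
All conditions but the last define a fixed neighbourhood of the unit vector
$S^\circ/\sqrt{23}$. The last defines a band of width of order $1/n$ along a great sphere
through this point. Hence $\prob[S\in\mathcal U_n]\ge c/n$ for some $c>0$.

For $S\in\mathcal U_n$, optimal paths are legal. Each defect costs more than $1/10$, while all
the pairs $\{\tA,\tB\}$ together earn less than $1/10$. On the event $E_n$, the optimal paths
for $S$ are therefore the perfect paths with the most aligned pairs, and this number is $M_n$.

With a fixed positive probability, every entry of $T$ is within $\gamma/10$ of the
corresponding entry of the unit vector $T^\circ/5$. A path has at most $2n$ steps. So on
$E_n$ we then have $|T_\pi-M_n/5|\le\gamma n/5$ for all $\pi\in\nu^*_{n,S}$. The two events of
Lemma \ref{l:two} give $T_\pi/n\ge3.4\gamma$ and $T_\pi/n\le\gamma$, respectively. The number
$y_0$ depends only on $(S,T)$, so $\Delta_n\ge\gamma$ holds throughout one of these two events.
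Integrating over $S$ and $T$ gives $\prob[\Delta_n\ge\gamma]\ge c'n^{-1-6\eta}$ for some $c'>0$,
which implies the claim.

(2) Let $\rho=C_0\sqrt{\ln n/n}$ and $v=4\rho/s$. If $v>1$ the claim is trivial for $C\ge4C_0$, so
assume $v\le1$. Put
\[
V=\lambda_{S+vT}+\lambda_{S-vT}-2\lambda_S\ge0 .
\]
For $\pi\in\nu^*_{n,S}$ we have
\begin{align*}
L_{n,S}-L_{n,S-vT}&\le vT_\pi\le L_{n,S+vT}-L_{n,S},\\
\lambda_S-\lambda_{S-vT}&\le vy_0\le\lambda_{S+vT}-\lambda_S .
\end{align*}
By \eqref{e:conc}, it follows that $\Delta_n\le(V+2\rho)/v=V/v+s/2$ outside an event of
probability $3/n$.

The law of $S\pm vT$ is invariant under rotations, and $R\mapsto\lambda_R$ is positively
homogeneous. Also $0\le\expect\lambda_S\le2$, because $\lambda_S+\lambda_{-S}\ge0$ and
$\lambda_S\le2$. Therefore
\[
\expect V=2\bigl(\expect|S+vT|_2-1\bigr)\expect\lambda_S
\le4\bigl(\sqrt{1+v^2}-1\bigr)\le2v^2 .
\]
Markov's inequality now gives $\prob[\Delta_n\ge s]\le4v/s+3/n=16\rho/s^2+3/n$.
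\end{proof}

\subsection{Proof of Corollary \ref{c:1}}

\begin{proof}
Fix $t<t_0$ small. Every large enough alphabet can be split into five classes whose relative
sizes satisfy \eqref{e:law}. Define $S^\circ$ and $T^\circ$ through the classes of the letters.
Then Theorem \ref{t:1} and Lemma \ref{l:two} apply unchanged.

The scores of $R_n=S^\circ+T^\circ/(2n)$ are multiples of $1/(2n)$, and all its optimal
alignments have $M_n$ aligned pairs. Suppose that a positive multiple of $S$ is within
$1/(10n^2)$ of $R_n$ in every entry. Then every optimal alignment for $S$ is optimal for $R_n$.
This event has probability at least a fixed negative power of $n$. Taking $T$ in a small fixed
neighbourhood of $T^\circ/|T^\circ|_2$, we conclude as in the proof of Theorem \ref{t:2}(1).
\end{proof}

\begin{thebibliography}{9}

\bibitem{Al}
K.~S. Alexander.
\newblock The rate of convergence of the mean length of the longest common subsequence.
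\newblock {\em Ann.\ Appl.\ Probab.}, 4:1074--1082, 1994.

\bibitem{BS}
R.~Basu and A.~Sly.
\newblock Lipschitz embeddings of random sequences.
\newblock {\em Probab.\ Theory Related Fields}, 159:721--775, 2014. arXiv:1204.2931.

\bibitem{CS}
V.~Chv\'atal and D.~Sankoff.
\newblock Longest common subsequences of two random sequences.
\newblock {\em J.\ Appl.\ Probability}, 12:306--315, 1975.

\bibitem{Ga}
P.~G\'acs.
\newblock Compatible sequences and a slow Winkler percolation.
\newblock {\em Combin.\ Probab.\ Comput.}, 13:815--856, 2004. arXiv:math/0011008.

\bibitem{GHL}
R.~Gong, C.~Houdr\'e and J.~Lember.
\newblock Lower bounds on the generalized central moments of the optimal alignments score of
random sequences.
\newblock arXiv:1506.06067.

\bibitem{HM}
R.~Hauser and H.~Matzinger.
\newblock Distribution of aligned letter pairs in optimal alignments of random sequences.
\newblock arXiv:1211.5491. See also: Microscopic path structure of optimally aligned random
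sequences. {\em Bernoulli}, 26:1--30, 2020.

\bibitem{HMP}
R.~Hauser, H.~Matzinger and I.~Popescu.
\newblock An upper bound on the convergence rate of a second functional in optimal sequence
alignment.
\newblock {\em Bernoulli}, 24:971--992, 2018. Numbering as in arXiv:1409.7713.

\end{thebibliography}
\end{document}
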